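# ON SYMMETRIZING A MATRIX WITH A SMALL CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

Every diagonalizable matrix is shown to have a symmetrizer with condition number $O(s\kappa)$, where $\kappa$ is its eigenvector condition number and $s\le\kappa$ its largest eigenvalue condition number. The bound is optimal up to an absolute constant. Consequently every matrix of order $n$ and norm at most 1 has a complex perturbation of norm at most $\varepsilon<1$ that admits a symmetrizer with condition number $O(\varepsilon^{-2}\min\{\sqrt n,\ \varepsilon^{-2}\log^4(2/\varepsilon)\})$.

## 1. Introduction

Let $A$ be a real or complex matrix of order $n$, and let $t$ denote transposition. A symmetric $X$ for which $XA$ is also symmetric is called a symmetrizer of $A$. Sen and Venkaiah¹ gave an algorithm that computes one by fixing $n$ entries and solving linear equations for the rest. They left open how to make a numerically good choice. Here we determine how well conditioned $X$ can be made.

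We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\kappa(X)=\|X\|\|X^{-1}\|$. The letter $C$ stands for absolute constants.

*Reduction to a symmetric problem*—By Takagi's factorization, a nonsingular symmetrizer can be written $X=W^tW$ with $\kappa(W)=\kappa(X)^{1/2}$. The matrix $WAW^{-1}=W^{-t}(XA)W^{-1}$ is symmetric. Thus $\kappa(X)$ governs the magnification of errors in this reduction.

*Earlier work*—A nonsingular symmetrizer always exists (Frobenius; see Taussky and Zassenhaus²). Dopico and Uhlig³ compute symmetrizers from eigenvectors. For diagonalizable $A$, let $\kappa_V(A)$ be the least $\kappa(V)$ for which $V^{-1}AV$ is diagonal. The choice $X=V^{-t}V^{-1}$ gives $\kappa(X)\le\kappa_V(A)^2$.

For arbitrary $A$ with $\|A\|\le1$, Banks, Kulkarni, Mukherjee and Srivastava⁴ found $B$ with $\|B-A\|\le\varepsilon$ and $\kappa_V(B)\le4n^{3/2}(1+1/\varepsilon)$. This gives $B$ a symmetrizer with condition number $O(n^3\varepsilon^{-2})$. We know of no better published general bounds.

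*Conditioning of a symmetrizer*—Let $s(A)$ be the largest norm of a spectral projection belonging to a single eigenvalue. Then $1\le s(A)\le\kappa_V(A)$.

**Theorem 1**—Every diagonalizable $A$ has a nonsingular symmetrizer $X$ with
$$\kappa(X)\le C\,s(A)\,\kappa_V(A).$$
If $A$ is real, $X$ can be taken real. Conversely, for any $1\le s\le\kappa$ there is a real diagonalizable $A$, of suitable order, with $s(A)\le2s$ and $\kappa_V(A)\le\kappa$, all of whose nonsingular symmetrizers have $\kappa(X)\ge s\kappa/7$.

**Theorem 2**—Let $\|A\|\le1$ and $0<\varepsilon<1$. There is a complex $B$ with $\|B-A\|\le\varepsilon$ that has a nonsingular complex symmetrizer $X$ with
$$\kappa(X)\le C\varepsilon^{-2}\min\{\sqrt n,\ \varepsilon^{-2}\log^4(2/\varepsilon)\}.$$
No bound of the form $C_n\varepsilon^{-a}$ with a fixed $a<2$ holds for all $n$.

TABLE I

*Guaranteed condition number of a symmetrizer*

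| Case | Earlier bound | Present bound |
|---|---|---|
| Diagonalizable, unperturbed | $\kappa_V^2$ | $Cs\kappa_V$ |
| Arbitrary, perturbed by $\varepsilon$ | $Cn^3\varepsilon^{-2}$ | $C\sqrt n\,\varepsilon^{-2}$ |
| The same, uniformly in $n$ | — | $C\varepsilon^{-4}\log^4(2/\varepsilon)$ |

Indefinite symmetrizers are essential here. If $A$ is real and $X$ is real positive definite, then $X^{1/2}AX^{-1/2}$ is real symmetric, so $\kappa(X)\ge\kappa_V(A)^2$.

## 2. Construction for a Diagonalizable Matrix

*Step 1* : [Choose an inner product]

Let $V_0$ attain $\kappa_V(A)$ and put $G=(V_0V_0^*)^{-1}$. If $A$ is real, replace $G$ by its real part.

*Step 2* : [Choose the eigenvectors]

In each eigenspace take a basis that is orthonormal for $G$ and orthogonal for the Euclidean inner product. If $A$ is real, take real bases for real eigenvalues and conjugate bases for conjugate eigenvalues. Let these vectors be the columns $v_j$ of $V$, and let $w_j^t$ be the rows of $V^{-1}$.

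*Step 3* : [Obtain $X$]

With signs $x_j=\pm1$ supplied by Lemma 1, put
$$X=\sum_jx_j\frac{w_jw_j^t}{\|w_j\|},\qquad\text{so that}\qquad X^{-1}=\sum_jx_j\|w_j\|\,v_jv_j^t. \tag{1}$$

The same signs must make both sums small, each on its own scale.

**Lemma 1**—For $b=1,\dots,4$, let $\theta_b=\pm1$, and let $A_{b1},\dots,A_{bN}$ be positive semidefinite matrices of order $n_b$ and rank at most one, with $\|\sum_jA_{bj}^2\|\le1$. There are signs $x_j$ such that $\theta_b\sum_jx_jA_{bj}\preceq CI$ for all $b$.

*Remark* : For a single family, the two-sided bound is the theorem of Kyng, Luh and Song⁵, which refines the work of Marcus, Spielman and Srivastava⁶. Combining the families into one would introduce cross terms in the variance, so we give a direct proof. It uses the barrier of Batson, Spielman and Srivastava⁷, with a variance term as in Lehner's formula⁸. Potentials of this kind have, to our recollection, also been used in recent preprints of Ezeunala and Jiang and of Kathuria on the Kadison–Singer problem.

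*Proof*—Adjoin a zero row and column to every matrix, and let $n_b$ be the new order. Put $c=1600$ and $\omega_j=2-x_j^2$.

A *state* consists of $x\in[-1,1]^N$, real numbers $\tau_b$, and coefficients $\beta_{bj}$ such that
$$M_b=\tau_bI-\sum_j\beta_{bj}A_{bj}\succ0,$$
with each pair $(b,j)$ declared to be of one of two kinds:

- An *inactive* pair has $\beta_{bj}\in\{1,-1\}$ and $\theta_bx_j\le\beta_{bj}$.
- An *active* pair has $A_{bj}\ne0$ and $\beta_{bj}=\theta_bx_j+c\omega_jp_{bj}$, where $p_{bj}\ge\operatorname{tr}(A_{bj}M_b^{-1})$.

In every state $\tau_b>0$ and $\theta_b\sum_jx_jA_{bj}\preceq\tau_bI$. The cost of a state is $\sum_bf_b$, where $f_b=\tau_b+n_b^{-1}\operatorname{tr}M_b^{-1}$.

Take $x=0$, $\tau_b=2c+1$, and all pairs with $A_{bj}\ne0$ active, with $p_{bj}=\operatorname{tr}A_{bj}$. Then $M_b\succeq I$, so this is a state, of cost at most $8c+8$. On states of at most this cost, $\tau_b$, $M_b^{-1}$ and $p_{bj}$ are bounded. Hence the minimum cost is attained. Choose a minimizer with the fewest active pairs. It suffices to show that its $x$ may be taken in $\{\pm1\}^N$.

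Lowering a coefficient increases $M_b$, preserves the constraints on the other pairs, and does not raise the cost. Therefore every active pair satisfies
$$|x_j|<1,\qquad cp_{bj}<2, \tag{2}$$
since otherwise it could be made inactive with coefficient $\theta_bx_j$ or $1$ respectively. If $|x_j|<1$ and no pair $(b,j)$ is active, all $\beta_{bj}$ equal 1, and we reset $x_j=1$. Thus $J=\{j:|x_j|<1\}$ is the union of the sets $J_b=\{j:(b,j)\text{ active}\}$. Suppose $J\ne\emptyset$.

Fix $b$ with $J_b\neq\emptyset$ and suppress it. For fixed $x$, the minimization over $(\tau,p)$ is convex and strictly feasible. So there are multipliers $q_j\ge0$, $j\in J_b$, for which
$$\mathcal L=\tau+\operatorname{tr}(\Omega M^{-1})-\sum q_jp_j,\qquad \Omega=n_b^{-1}I+\sum q_jA_j,$$
is stationary in $(\tau,p)$. Put $H=M^{-1}$, $P=H\Omega H$ and $\psi_j=\operatorname{tr}(PA_j)>0$. Stationarity gives $q_j=c\omega_j\psi_j>0$, and hence $p_j=\operatorname{tr}(A_jH)$.

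The Jacobian of $p\mapsto(\operatorname{tr}A_jM^{-1})_j$ has entries $T_{jl}=c\omega_l\operatorname{tr}(A_jHA_lH)\ge0$, and
$$(T\psi)_j=\psi_j-n_b^{-1}\operatorname{tr}(A_jH^2)<\psi_j.$$
Its spectral radius is therefore below 1. By the implicit function theorem, when $x$ moves along a line in a direction $h\in\mathbb R^J$ and $\tau$ stays fixed, $p$ can be continued smoothly so that $p_j=\operatorname{tr}(A_jM^{-1})$. This gives a curve of states, on which $f=\mathcal L$.

Let dots denote derivatives at the starting point. For $j\in J_b$ put
$$y_j=\dot\beta_j=(\theta-2cx_jp_j)h_j+c\omega_j\dot p_j,$$
and let $Y=\sum y_jA_j$, $Q(y)=\operatorname{tr}(PYHY)$ and $|h|_b^2=\sum_{j\in J_b}\psi_jp_jh_j^2$. The terms containing $\ddot p$ cancel by stationarity, so
$$\ddot f=2Q(y)-2c|h|_b^2-4c\sum\psi_jx_jh_j\dot p_j. \tag{3}$$
Since $\dot p_j=\operatorname{tr}(A_jHYH)$, the Cauchy–Schwarz inequality gives $\dot p_j^2\le p_j\operatorname{tr}(A_jHYHYH)$. Hence
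$$\sum q_j\dot p_j^2/p_j\le Q(y). \tag{4}$$
By (4), the last term of (3) has modulus at most $4\sqrt{cQ(y)}\,|h|_b$. By (2), $|\theta-2cx_jp_j|\le5$ and $c\omega_jp_j^2\le8/c$. So (4) also gives
$$|y|_b\le5|h|_b+\sqrt{8Q(y)/c}. \tag{5}$$

The form $Q$ is positive semidefinite. Because $A_j$ has rank one, its diagonal entries are $\psi_jp_j$. Its trace relative to $|\cdot|_b^2$ is thus $|J_b|$, and fewer than $|J_b|/4$ of its relative eigenvalues exceed 4. As $y$ is linear in $h$, fewer than $|J|/4$ homogeneous linear conditions on $h$ ensure $Q(y)\le4|y|_b^2$. Under these conditions (5) gives $\sqrt{Q(y)}\le12|h|_b$, and
$$\ddot f\le(288-3200+1920)|h|_b^2=-992|h|_b^2.$$

The four families together impose fewer than $|J|$ conditions, so some $h\ne0$ satisfies them all. For this $h$, some $|h|_b$ is positive, and $f_b$ stays constant whenever $J_b$ is empty. The cost therefore has a negative second derivative at a minimum, which is impossible. Hence $J=\emptyset$. ∎

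*Proof of the construction*—Distinct eigenspaces are orthogonal for $(V_0V_0^*)^{-1}$, and for its conjugate too if $A$ is real. Hence $V^*GV=I$ and $\kappa(V)=\kappa(G)^{1/2}\le\kappa_V(A)$. The matrix $v_jw_j^t$ is a spectral projection followed by the orthogonal projection onto $v_j$, so $\|v_j\|\|w_j\|\le s(A)$. Also $X=V^{-t}DV^{-1}$ with $D$ diagonal and nonsingular, so $X$ is a nonsingular symmetrizer.

Suppose vectors $a_j$ satisfy $\|\sum\|a_j\|^2a_ja_j^*\|\le\sigma^2$, and let $u_j$ be $a_j$ stacked on $\bar a_j$. Then $\|\sum(u_ju_j^*)^2\|\le4\sigma^2$, and $a_ja_j^t$ is a block of $u_ju_j^*$. This applies to
$$a_j=\|w_j\|^{-1/2}w_j,\ \ \sigma=\|V^{-1}\|,\qquad\text{and to}\qquad a_j=\|w_j\|^{1/2}v_j,\ \ \sigma=s(A)\|V\|.$$
Use Lemma 1 on the two families $u_ju_j^*/(2\sigma)$, each with both values of $\theta$. By (1), $\|X\|\le C\|V^{-1}\|$ and $\|X^{-1}\|\le Cs(A)\|V\|$.

If $A$ is real, do this separately for the real eigenvalues and for those in the upper half-plane, and give conjugate eigenvectors equal signs. Then $X$ is real, and each norm bound is at most tripled. This proves the upper bound of Theorem 1. ∎

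## 3. Examples

*Example 1* (the lower bound of Theorem 1)—Let $C_6$ be Paley's symmetric conference matrix of order 6. It has zero diagonal, entries $\pm1$ elsewhere, and $C_6^2=5I$. The matrices $F_\pm=(I\pm C_6/\sqrt5)/2$ are complementary orthogonal projections of rank 3. For diagonal $\Delta$,
$$\|F_\pm\Delta F_\pm\|_F^2=\tfrac15\|\Delta\|_F^2+\tfrac1{20}|\operatorname{tr}\Delta|^2\ge\tfrac15\|\Delta\|_F^2. \tag{6}$$

Take an integer $m\ge\kappa^2/s^2$ and $e=m^{-1/2}(1,\dots,1)^t$. Put
$$L=sI_m+(\kappa-s)ee^t,\qquad V^{-1}=F_+\otimes I_m+F_-\otimes L.$$
Let $A=V\Lambda V^{-1}$, where $\Lambda$ is diagonal with distinct real entries. Then $\|V\|=1$ and $\kappa(V)=\kappa$. Each row of $V^{-1}$ has squared length at most $\frac12+s^2$, so $s(A)\le2s$.

Every nonsingular symmetrizer is $X=V^{-1}DV^{-1}$ with $D=\sum_iD_i\otimes e_ie_i^t$ diagonal. Let $d$ be the least modulus of a diagonal entry of $D$. Compressing $X^{-1}$ by $F_+\otimes I$ and using (6) gives $\|X^{-1}\|\ge1/(d\sqrt{15})$. Further,
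$$(F_-\otimes I)X(F_-\otimes e)=\frac{\kappa}{\sqrt m}(I\otimes L)\sum_iF_-D_iF_-\otimes e_i$$
has rank at most 3 and Frobenius norm at least $\kappa sd\sqrt{6/5}$. Hence $\kappa(X)\ge s\kappa\sqrt{2/75}>s\kappa/7$.

*Example 2* (the lower bound of Theorem 2)—Fix $l\ge2$, $r=2l-1$ and $n=lr=r(r+1)/2$. Consider real lower block Hessenberg matrices $N$ with $l\times l$ blocks of order $r$. We seek one with the following properties, for complex symmetric $X$ and $Y$:

(i) $NY=YN^t$ and $Y_{11}=0$ imply $Y=0$;

(ii) $XN=N^tX$ and $X_{ll}=0$ imply $X=0$.

Fix distinct reals $\lambda_1,\dots,\lambda_n$. For $y_j\in\mathbb R^r$, let $v_j$ have the blocks $y_j,\lambda_jy_j,\dots,\lambda_j^{l-1}y_j$. The $v_j$ are independent when each coordinate vector is used $l$ times, by Vandermonde's determinant. For generic $y_j$, therefore, both the $v_j$ and the $n$ matrices $y_jy_j^t$ are independent.

The matrix $N$ with eigenpairs $(\lambda_j,v_j)$ is a block companion matrix, hence lower block Hessenberg. The solutions of $NY=YN^t$ are the sums $\sum d_jv_jv_j^t$, so (i) holds. Transposing $N$ and reversing the order of its blocks preserves the Hessenberg form and turns (i) into (ii). Both conditions are Zariski open, so some $N$ satisfies both. Scale it so that $\|N\|_F\le1$.

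By compactness there is $c_0>0$ such that every nonsingular symmetrizer $X'$ of every complex $N'$ with $\|N'-N\|\le c_0$ satisfies
$$\|X'_{ll}\|\ge c_0\|X'\|,\qquad\|(X'^{-1})_{11}\|\ge c_0\|X'^{-1}\|.$$
For small $\varepsilon$, write $\varepsilon=c_0\tau^l$ with $\tau<1$. Put $H=\operatorname{diag}(\tau I,\dots,\tau^lI)$ and $A=\tau HNH^{-1}$. The Hessenberg form gives $\|A\|\le\|N\|_F\le1$.

If $\|B-A\|\le\varepsilon$, then $N'=\tau^{-1}H^{-1}BH$ is within $c_0$ of $N$. If $X$ is a nonsingular symmetrizer of $B$, then $X'=HXH$ is one of $N'$. Thus
$$\kappa(X)\ge\tau^{-2l}\|X'_{ll}\|\cdot\tau^2\|(X'^{-1})_{11}\|\ge c_0^2(\varepsilon/c_0)^{-2+2/l}.$$
Since $l$ is arbitrary, the last assertion of Theorem 2 follows.

## 4. Construction for an Arbitrary Matrix

Let $\|A\|\le1$ and $K=2/\varepsilon$.

*Step 1* : [Choose a probability measure $\mu$]

For the bound involving $n$, take normalized area on the disc $|z|\le2$. For the other bound, divide $[-3,3]^2$ into squares $Q$ of side $\delta$ and centre $\lambda_Q$, and take normalized length on the grid lines. Here $1/\delta=\lceil C_1K^2\log K\rceil$, with $C_1$ a large absolute constant.

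*Step 2* : [Perturb $A$]

Put $B=A+E$, where $E$ maximizes
$$\int\log|\det(z-A-E)|^2\,d\mu(z)-K^2\|E\|_F^2. \tag{7}$$

*Step 3* : [Merge the eigenvalues]

In the grid case, replace $B$ by the matrix $B'$ of (13).

*Step 4* : [Obtain $X$]

Apply the construction of Sec. 2.

*Remark* : Colbrook⁹ combines a Frobenius penalty with averages over rank-one perturbations, taking the logarithm of the discriminant as potential. His bounds depend on $n$.

*Derivation of the bounds*—The integral in (7) is the sum, over the eigenvalues, of a continuous function of logarithmic growth. So the maximum exists. Write $R(z)=(z-B)^{-1}$, and let $\sigma_k$ denote the $k$th largest singular value.

**Lemma 2**—We have $\|E\|<\varepsilon$. For unit vectors $u,v$ and $r>0$,
$$\int\log^+|r\,v^*R(z)u|^2\,d\mu\le K^2r^2. \tag{8}$$
For matrices $\alpha,\beta$ with $n$ rows and Frobenius norm at most 1, and for $y>0$,
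$$\mu\{z:k\sigma_k(\alpha^*R(z)\beta)\ge y\}\le e^3K^2/y^2. \tag{9}$$

*Proof*—Let $\sigma=\|E\|>0$, and replace this singular value of $E$ by a complex number $\zeta$. The determinant in (7) becomes $a(z)+\zeta b(z)$. The mean of $\log|a+\zeta b|^2$ on $|\zeta|=\sigma/2$ is
$$\log\max(|a|,\sigma|b|/2)^2\ge\log|a+\sigma b|^2-\log9.$$
Maximality gives $3K^2\sigma^2/4\le\log9$, so $\sigma<2/K=\varepsilon$.

For a bounded or Gaussian random matrix $T$ of mean zero, maximality also gives
$$\mathbb E\int\log|\det(I-R(z)T)|^2d\mu\le K^2\,\mathbb E\|T\|_F^2.$$
Taking $T=re^{i\phi}uv^*$ with $\phi$ uniform proves (8).

Pad $\alpha$ and $\beta$ with zero columns to a common width. Take $T=r\beta\Gamma\alpha^*$, where $\Gamma$ has independent standard complex Gaussian entries. Then $\mathbb E\|T\|_F^2\le r^2$. By unitary invariance, the expected integrand at $z$ is $\mathbb E\log|\det(I-r\Gamma\Sigma)|^2$, where $\Sigma$ is the diagonal matrix of singular values of $\alpha^*R(z)\beta$.

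Average over a common phase of the columns of $\Gamma$ after the $k$th. By subharmonicity, passing to the leading $k\times k$ blocks $\Gamma_k,\Sigma_k$ does not increase the expectation. Averaging over a phase of $\Gamma_k$ then bounds it below by both $0$ and $\mathbb E\log|\det(r\Gamma_k\Sigma_k)|^2$.

Now $|\det\Gamma_k|^2$ is a product of Gamma variables with parameters $1,\dots,k$, so
$$\mathbb E\log|\det\Gamma_k|^2\ge\sum_{j\le k}(\log j-1)\ge k\log(k/e^2).$$
Hence $\int k\log^+(r^2k\sigma_k^2/e^2)\,d\mu\le K^2r^2$. The choice $r^2=e^3k/y^2$ proves (9). ∎

We shall use Paulsen's theorem¹⁰. It states that if $\rho$ is a unital completely bounded homomorphism from a unital operator algebra into the operators on a Hilbert space, then $S^{-1}\rho(\cdot)S$ is completely contractive for some invertible $S$ with $\kappa(S)=\|\rho\|_{cb}$. To estimate this norm, identify unit vectors of $\mathbb C^n\otimes\mathbb C^d$ with $n\times d$ matrices $\alpha,\beta$ of Frobenius norm 1. Then
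$$|\langle(P\otimes\Phi)\beta,\alpha\rangle|=|\operatorname{tr}(\alpha^*P\beta\Phi^t)|\le\|\alpha^*P\beta\|_1\|\Phi\|. \tag{10}$$

4.1. *The disc*—All eigenvalues of $B$ lie in $|z|<2$. If $|v^*R(z)u|\ge b/|z-\lambda|$ near an eigenvalue $\lambda$, that neighbourhood contributes at least $r^2b^2/4$ to (8) for small $r$. This is the limiting-area argument used by Banks *et al.*⁴

A multiple pole would permit arbitrarily large $b$. So $B$ is diagonalizable, and its spectral projections satisfy
$$\sum_a|v^*P_au|^2\le4K^2.$$
In particular $s(B)\le2K$. Summing over the columns of $\alpha$ and $\beta$, and using Cauchy–Schwarz,
$$\sum_a\|\alpha^*P_a\beta\|_1\le\sum_a(\operatorname{rank}P_a)^{1/2}\|\alpha^*P_a\beta\|_F\le2K\sqrt n.$$
Apply (10) and Paulsen's theorem to $\rho(\phi)=\sum\phi_aP_a$, with the maximum norm on $\phi$. Contractive idempotents are orthogonal projections, so $\kappa_V(B)\le2K\sqrt n$. Theorem 1 now gives $\kappa(X)\le C\sqrt n\,\varepsilon^{-2}$.

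4.2. *The grid*—The total length of the grid is between $72/\delta$ and $84/\delta$. Put $L=\log(K/\delta)$.

Suppose $\|R(z_0)\|=M_0\ge1$ at a point of the grid. For $|z-z_0|\le1/(4M_0)$ we have $\|R(z)-R(z_0)\|\le M_0/3$. Thus $|v^*R(z)u|\ge M_0/2$ there, for suitable unit $u,v$. By (9) with $k=1$, $\delta/M_0\le CK^2/M_0^2$. Hence no eigenvalue lies on the grid, and on it
$$\|R(z)\|\le M:=CK^2/\delta.$$

We claim that, for $\|\alpha\|_F=\|\beta\|_F=1$,
$$\int\|\alpha^*R\beta\|_1\,d\mu\le CKL^2. \tag{11}$$
We may assume that each of $\alpha,\beta$ has orthogonal columns of decreasing length. Let $\alpha_i$ consist of the columns numbered $2^i$ to $2^{i+1}-1$, and put $a_i=2^{i/2}\|\alpha_i\|$. Then $\|\alpha_i\|_F\le a_i$ and $\sum a_i^2\le2$. Define $\beta_j,b_j$ likewise.

The matrix $\alpha_i^*R\beta_j$ has rank at most $d=2^{\min(i,j)}$. Its norm is at most $a_ib_jM_{ij}/d$, where $M_{ij}=2^{-|i-j|/2}M$. By (9), the integral of its $k$th singular value is at most $9Ka_ib_j/k$. Therefore
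$$\int\|\alpha_i^*R\beta_j\|_1d\mu\le a_ib_j\sum_{k\le d}\min\Big(\frac{9K}k,\frac{M_{ij}}d\Big)\le18Ka_ib_j\log\Big(1+\frac{M_{ij}}{9K}\Big).$$
For each value of $i-j$, the products $a_ib_j$ sum to at most 2. Summing over $i-j$ proves (11).

We next block diagonalize $B$ in two ways. Let $P_Q$ be the spectral projection for the square $Q$. By (9), $\int_{\partial Q}|v^*Ru|\,d\mu\le9K\mu(\partial Q)^{1/2}$, and so $\oint_{\partial Q}|v^*Ru|\,|dz|\le CK$. Cauchy's formula gives
$$\|(B-\lambda_Q)^jP_Q\|\le CK(\delta/\sqrt2)^j\qquad(j\ge0).$$
Following Rota¹¹, give the range of $P_Q$ the squared norm $\sum_j\delta^{-2j}\|(B-\lambda_Q)^jx\|^2$. Take orthonormal bases for these norms as the columns of $S$. Then $\Pi_Q=S^{-1}P_QS$ are coordinate projections, and
$$\|S\Pi_Q\|\le1,\qquad\|\Pi_QS^{-1}\|\le CK,\qquad S^{-1}BS=D+\Delta. \tag{12}$$
Here $D=\sum\lambda_Q\Pi_Q$, and $\Delta$ is block diagonal with $\|\Delta\|\le\delta$. In particular $\kappa(S)\le CK/\delta^2$.

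For the second way, consider tuples of polynomials $(\phi_Q)$, normed by $\max_Q\sup_Q|\phi_Q|$, and the homomorphism
$$\rho(\phi)=\sum_Q\phi_Q(B)P_Q=\frac1{2\pi i}\sum_Q\oint_{\partial Q}\phi_Q(z)R(z)\,dz.$$
By (10) and (11), $\|\rho\|_{cb}\le CKL^2/\delta$. Paulsen's similarity makes the $P_Q$ orthogonal projections. Up to a unitary right factor it is therefore $SZ_0$, with $Z_0$ block diagonal and positive definite. Contractivity gives $\|Z_0^{-1}\Delta Z_0\|\le\delta$.

Round the eigenvalues of $Z_0$ down to powers of 2, obtaining $Z$. Then
$$\kappa(SZ)\le CKL^2/\delta,\qquad\|Z^{-1}\Delta Z\|\le2\delta.$$
Since $\kappa(Z)\le\kappa(S)\kappa(SZ)$, the matrix $Z$ has $\nu\le CL$ spectral projections $Z_k$.

4.3. *Merging the eigenvalues*—Deleting $\Delta$ outright could change $B$ too much, because $S$ is ill conditioned. We use a correction that avoids the directions in which $S$ or $S^{-1}$ is large. Put
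$$G_1=\sum_kZ_kS^*SZ_k,\qquad G_2=\sum_kZ_k(S^*S)^{-1}Z_k.$$
Then $S^*S\preceq\nu G_1$ and $(S^*S)^{-1}\preceq\nu G_2$. Let $\gamma\le1/9$ be a small absolute constant, fixed below. Let $F_1$ and $F_2$ be the spectral projections of $G_1$ and $G_2$ for eigenvalues above $\gamma^{-2}$ and $(CK/\gamma)^2$ respectively, with $C$ as in (12). They commute with $Z$, and
$$\|\Pi_QF_i\|\le\gamma,\qquad\|S(I-F_1)\|\,\|(I-F_2)S^{-1}\|\le CK\nu/\gamma^2.$$
For instance, $F_1\preceq\gamma^2G_1$ and $\|\Pi_QG_1\Pi_Q\|\le1$ give the first inequality for $i=1$.

Write $|W|=\max(\|W\|,\|Z^{-1}WZ\|)$ and $[W]=\max_Q|\Pi_QW|$. For block diagonal $\Phi$, put
$$\mathcal M\Phi=\Phi-(I-F_1)\Phi(I-F_2)=F_1\Phi(I-F_2)+\Phi F_2.$$
Then $|\mathcal M\Phi|\le2|\Phi|$ and $[\mathcal M\Phi]\le2\gamma|\Phi|$.

Let $\mathcal EW$ be the block diagonal part of $W$. Let $\mathcal GW$ have blocks $W_{QQ'}/(\lambda_Q-\lambda_{Q'})$ off the diagonal and zero blocks on it. We claim that
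$$|\mathcal GW|\le C\delta^{-1}\big(r[W]+|W|/r\big)\qquad(r\ge1).$$
To see this, use the Fourier method of Bhatia, Davis and McIntosh¹². For the nonzero Gaussian integer $a=(\lambda_Q-\lambda_{Q'})/\delta$, write
$$\frac1a=\frac{e^{-|a|^2/r^2}}a+\int_0^{r^{-2}}\bar a\,e^{-y|a|^2}dy.$$
The blocks of $W$ with a given $a$ form a matrix of norm at most $[W]$, and $\sum_{a\ne0}e^{-|a|^2/r^2}/|a|\le Cr$. This handles the first term.

The function $\bar ae^{-y|a|^2}$ vanishes at 0 and is the Fourier transform of a function with $L^1$ norm $Cy^{-1/2}$. Multiplying the blocks by a character of $a$ is a conjugation by a unitary commuting with $Z$. So the second term contributes at most $C|W|/r$, which proves the claim.

Consider the compact convex set of pairs $(\Psi,Y)$ in which $\Psi$ is block diagonal, $\mathcal EY=0$, $|\Psi|\le9\gamma\delta$ and $|Y|\le\frac12$. Put $\Phi=\Delta-\Psi$, $W=\Psi+\mathcal M\Phi$ and $U=I+Y$. Then
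$$|\Phi|\le3\delta,\qquad|W|\le7\delta,\qquad[W]\le15\gamma\delta.$$
The continuous map
$$(\Psi,Y)\mapsto\big(-\mathcal E((\mathcal M\Phi)U),\ -\mathcal G(WU)\big)$$
has components of norm at most $9\gamma\delta$ and $C(r\gamma+1/r)$. Choose $r$ large and then $\gamma$ small, so that it maps the set into itself. By Brouwer's theorem it has a fixed point.

At that point $\mathcal E(WU)=0$ and $DY-YD=-WU$, that is, $(D+W)U=UD$. Define
$$B'=B-S(I-F_1)\Phi(I-F_2)S^{-1}=S(D+W)S^{-1}=(SU)D(SU)^{-1}. \tag{13}$$
Then $\|B'-B\|\le CKL\delta\le\varepsilon$, provided $C_1$ is large enough. Since $Z$ commutes with $D$, the matrix $SUZ=SZ(I+Z^{-1}YZ)$ diagonalizes $B'$. Hence
$$\kappa_V(B')\le3\kappa(SZ)\le CKL^2/\delta\le C\varepsilon^{-3}\log^3(2/\varepsilon). \tag{14}$$

It remains to bound $s(B')$. We have $(D-\lambda_Q)U\Pi_Q=-WU\Pi_Q$ and $\sum_{Q'\ne Q}|\lambda_{Q'}-\lambda_Q|^{-2}\le CL/\delta^2$. By Cauchy–Schwarz,
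$$\sum_{Q'}\|\Pi_{Q'}U\Pi_Qx\|\le C\sqrt L\,\|x\|.$$
So (12) gives $\|SU\Pi_Q\|\le C\sqrt L$. In the same way, the adjoint of $\Pi_QU^{-1}(D-\lambda_Q)=-\Pi_QU^{-1}W$ gives $\|\Pi_QU^{-1}S^{-1}\|\le CK\sqrt L$. Hence $s(B')\le CKL$.

Theorem 1 and (14) now give a symmetrizer of $B'$ with $\kappa(X)\le C\varepsilon^{-4}\log^4(2/\varepsilon)$. As $\|B'-A\|\le2\varepsilon$, replacing $\varepsilon$ by $\varepsilon/2$ completes the proof of Theorem 2. ∎

## 5. Conclusions

For a diagonalizable matrix, a suitable choice of signs replaces one factor $\kappa_V$ in the usual bound by the largest eigenvalue condition number. No better bound in these two quantities is possible, apart from the constant.

For an arbitrary matrix, a small complex perturbation gives a symmetrizer whose condition number is bounded independently of the order. The intermediate estimate (14) also gives a bound of the kind asked for by Davidson, Herrero and Salinas¹³ (see Sec. 5 of Ref. 4).

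The best exponent of $1/\varepsilon$ in a symmetrizer bound free of $n$ lies between 2 and 4 and is not determined here. We also do not show that the perturbation can be real when $A$ is real, or that the optimizations in Secs. 2 and 4 can be carried out efficiently.
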